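\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\DontPrintSemicolon
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Golden Ratio for Convex Quadratic Packing\\ without Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Klimm, Pfetsch, Raber, and Skutella showed that binary packing under one convex quadratic constraint can be approximated within the factor $\phi=(\sqrt5-1)/2$. Their proof combines two relaxations, a binary search, and the theorem that convex quadratic programs are exactly solvable in polynomial time. We give a short elementary proof of the same guarantee. Our algorithm averages greedy solutions of fractional knapsack problems and rounds the average. The only outside fact used is that the greedy rule solves the fractional knapsack problem. As a by-product, the running time is strongly polynomial.
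\end{abstract}

\section{Introduction}

The subject of this note is the binary program
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\text{maximize}\qquad & p^\top x\\
\text{subject to}\qquad & x^\top Wx\le c,\\
& x\in\{0,1\}^n.
\end{aligned}
\end{equation}
The profits $p_i$, the budget $c$, and the entries $w_{ij}$ of $W$ are non-negative rationals, and $W$ is symmetric and positive semi-definite (psd). Constraints of this kind describe the pressure loss along a gas pipeline and the energy drawn by processors of variable speed~\cite{KPRS}. Diagonal matrices give the knapsack problem, so \eqref{P} is $\mathsf{NP}$-hard. One therefore asks for a \emph{$\rho$-approximation algorithm}, that is, a polynomial-time algorithm that always finds a feasible solution worth at least $\rho$ times the optimum.

The main theorem of Klimm, Pfetsch, Raber, and Skutella~\cite[Theorem~1]{KPRS} provides a deterministic algorithm of this kind whose ratio is $\phi=(\sqrt5-1)/2$, the positive root of $\phi^2+\phi=1$.

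\subsection{Our Results}

Section~\ref{sec:alg} contains a simpler proof that \eqref{P} has a deterministic $\phi$-approximation algorithm; see Theorem~\ref{thm:main}. There is no additional assumption and no loss in the ratio.

Let $d$ be the diagonal of $W$. We work with the single inequality $x^\top Wx+d^\top x\le c$. Each of its linearizations at a point of $[0,1]^n$ is an ordinary knapsack constraint, under which the greedy rule collects at least $\phi$ times the optimum. We repeatedly linearize at the average of the greedy solutions found so far. The average inherits their profit, up to a small error, and a telescoping sum shows that it satisfies the quadratic inequality; see Lemma~\ref{lem:avg}. This replaces the convex relaxation, the quadratic programming solver, the binary search, and the scaling step of~\cite{KPRS}. In particular, the irrational number $\phi$ occurs only in the analysis. The average is rounded by a concavity argument that needs no gradients or exchange ratios; see Lemma~\ref{lem:round}.

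The number of arithmetic operations depends only on $n$; see Corollary~\ref{cor:time}. The bound is large, and we claim no practical speed-up.

\subsection{Related Work}

The closest work, and the only earlier proof known to us, is that of Klimm et al.~\cite{KPRS}. They guess the three most profitable items of an optimal solution, following Sahni~\cite{Sahni}. They then solve a convex relaxation with the two constraints $x^\top Wx\le c$ and $d^\top x\le c$ by a binary search that calls the ellipsoid-based algorithm of Kozlov, Tarasov, and Khachiyan~\cite{KTK}. Multiplied by $\phi$, the solution becomes feasible for a second, non-convex relaxation, where it is rounded two coordinates at a time. We keep their outline of guessing, finding a fractional point, and rounding. We also take from them the residual instances of Section~\ref{sec:prelim}, the use of $\phi^2+\phi=1$, and the function $v$ in Lemma~\ref{lem:round}. All that we need about these is proved below.

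Our two tools are adaptations of classical ones. The averaging is a variant of the method of Frank and Wolfe~\cite{FW}. General versions of that method, which linearize smooth functions inside an easy subproblem, are due to Doikov and Nesterov~\cite{DN} and Vladarean et al.~\cite{VDJF}. The rounding is the pipage technique of Ageev and Sviridenko~\cite{AS}. Building on~\cite{KPRS}, Nguyen et al.~\cite{NEKK} also use pipage rounding under sum-of-squares constraints. Modifying diagonal terms to obtain a convex quadratic program that can be rounded is familiar from Skutella's work on scheduling~\cite{Skutella}.

\section{Preliminaries}\label{sec:prelim}

After clearing denominators, all data are integers. We write $w(x):=x^\top Wx$ for $x\in\mathbb R^n$, and $d:=(w_{11},\dots,w_{nn})^\top$. A set $S\subseteq[n]:=\{1,\dots,n\}$ of items has characteristic vector $\chi_S$, profit $p(S):=p^\top\chi_S$, and weight $w(S):=w(\chi_S)$. It is \emph{feasible} if $w(S)\le c$. The $i$-th unit vector is $\chi_i$, the optimal value is $\OPT$, and $p_{\max}:=\max_i p_i$.

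As $W$ is non-negative, deleting the items with $p_i=0$ or $w_{ii}>c$ does not change $\OPT$. An instance without such items is \emph{reduced}. In a reduced instance, $w(\chi_i-\chi_j)\ge0$ gives $2w_{ij}\le w_{ii}+w_{jj}\le 2c$, and hence
\begin{equation}\label{eq:diam}
0\le w(y-x)\le n^2c\qquad\text{for all }x,y\in[0,1]^n.
\end{equation}

For a feasible set $H$, the \emph{residual instance} $P_H$ consists of the items $i\notin H$ that satisfy $p_i\le p_h$ for all $h\in H$, with their original profits. Its budget is $c-w(H)$. Its matrix is the corresponding principal submatrix of $W$, with $2\sum_{h\in H}w_{ih}$ added to the diagonal entry of each item $i$. This matrix is again non-negative and psd, and it gives a set $S$ the weight $w(H\cup S)-w(H)$. So a set $S$ of items of $P_H$ is feasible for $P_H$ exactly when $H\cup S$ is feasible for~\eqref{P}.

\section{A Golden Ratio Approximation by Averaging}\label{sec:alg}

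Up to and including Lemma~\ref{lem:round}, fix a reduced instance with $n\ge1$ items and an optimal solution $x^*$. Put
\[
g(x):=w(x)+d^\top x.
\]
Because $x^*$ is binary and $W$ is non-negative, $d^\top x^*\le w(x^*)\le c$. Therefore
\begin{equation}\label{eq:golden}
g(\phi x^*)\le(\phi^2+\phi)\,c=c.
\end{equation}
The linearization of $g$ at a point $x\in[0,1]^n$ is the affine function
\begin{equation}\label{eq:tangent}
g_x(y):=g(y)-w(y-x)=(2Wx+d)^\top y-w(x).
\end{equation}
It satisfies $g_x\le g$ and $g_x(x)=g(x)$. The program
\begin{equation}\label{K}\tag{$K_x$}
\max\,\{p^\top y:\ g_x(y)\le c,\ y\in[0,1]^n\}
\end{equation}
is a fractional knapsack problem with sizes $2Wx+d\ge0$ and capacity $c+w(x)\ge0$. It is solved optimally by the greedy rule~\cite{Dantzig}: pack the items in non-decreasing order of size per profit, and if an item does not fit, fill the remaining capacity with a fraction of it and stop. To keep numbers short, we round the fractional entry, if any, down to a multiple of $1/16$. Call the resulting vector $y(x)$. By \eqref{eq:golden} and $g_x\le g$, the point $\phi x^*$ is feasible for \eqref{K}, whatever $x$ is. Thus
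\begin{equation}\label{eq:greedy}
g_x(y(x))\le c\qquad\text{and}\qquad p^\top y(x)\ge\phi\,\OPT-\tfrac1{16}\,p_{\max}.
\end{equation}

We now average such vectors. The average begins with a block of zero vectors, which pays for the error of linearization.

\begin{lemma}\label{lem:avg}
A point $\bar x\in[0,1]^n$ with $g(\bar x)\le c$ and $p^\top\bar x\ge\phi\,\OPT-\frac18\,p_{\max}$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $N:=16n$ and $x^{(N^3)}:=0$. For $t=N^3+1,\dots,N^4$, let $y^{(t)}:=y(x^{(t-1)})$ and
\[
x^{(t)}:=x^{(t-1)}+\frac{y^{(t)}-x^{(t-1)}}{t}=\frac1t\sum_{N^3<s\le t}y^{(s)}\ \in[0,1]^n.
\]
Return $\bar x:=x^{(N^4)}$. The entries of $x^{(t)}$ are multiples of $1/(16t)$, so this takes polynomial time. From \eqref{eq:greedy} and $\OPT/N\le p_{\max}/16$ we get
\[
p^\top\bar x\ge\bigl(1-\tfrac1N\bigr)\bigl(\phi\,\OPT-\tfrac1{16}\,p_{\max}\bigr)\ge\phi\,\OPT-\tfrac18\,p_{\max}.
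\]
To bound $g(\bar x)$, consider step $t$ and abbreviate $x=x^{(t-1)}$ and $y=y^{(t)}$. We use first \eqref{eq:tangent}, then that $g_x$ is affine, and then \eqref{eq:greedy} and \eqref{eq:diam} together with $n^2/t\le1/N$:
\begin{align*}
t\,g(x^{(t)})&=t\,g_x(x^{(t)})+t\,w(x^{(t)}-x)\\
&=(t-1)\,g(x)+g_x(y)+\tfrac1t\,w(y-x)\\
&\le(t-1)\,g(x^{(t-1)})+\bigl(1+\tfrac1N\bigr)c.
\end{align*}
Summing over the $N^4-N^3$ steps, using $g(0)=0$, and dividing by $N^4$ gives $g(\bar x)\le(1-\frac1N)(1+\frac1N)\,c\le c$.
\qed\end{proof}

Rounding costs the profit of at most one item.

\begin{lemma}\label{lem:round}
Given a rational point $x\in[0,1]^n$, a set $S$ with $w(S)\le g(x)$ and $p(S)\ge p^\top x-p_{\max}$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $v(z):=\sum_{i\ne j}w_{ij}z_iz_j+d^\top z$, where the sum is over ordered pairs. On $[0,1]^n$, the function $v$ is non-decreasing in each variable and at most $g$. On binary vectors it equals $w$.

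Start with $z=x$. While $z$ has two fractional entries $z_i$ and $z_j$, consider the segment in which the line
\[
z+s\,(\chi_i/p_i-\chi_j/p_j),\qquad s\in\mathbb R,
\]
meets $[0,1]^n$. Along this segment the profit is constant, and $v$ is concave, since the coefficient of $s^2$ is $-2w_{ij}/(p_ip_j)\le0$. So we can move $z$ to one of the two endpoints without increasing $v$. This makes $z_i$ or $z_j$ integral.

After fewer than $n$ moves, at most one entry is fractional. Then $S:=\{i:z_i=1\}$ satisfies $p(S)\ge p^\top x-p_{\max}$ and $w(S)=v(\chi_S)\le v(z)\le v(x)\le g(x)$.

The numbers stay short. If $q$ is a common denominator of the entries of $x$, then all products $p_kz_k$ remain multiples of $1/q$, because in each move $|s|$ equals $p_kz_k$ or $p_k-p_kz_k$ for some $k\in\{i,j\}$.
\qed\end{proof}

Together, the two lemmas give a feasible set of profit at least $\phi\,\OPT-\frac98\,p_{\max}$. Algorithm~\ref{alg:main} removes the additive term by guessing three items.

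\begin{algorithm}[ht]
\ForEach{feasible set $H\subseteq[n]$ with $|H|\le3$}{
form the residual instance $P_H$ and reduce it\;
$S_H\leftarrow$ result of Lemma~\ref{lem:avg} followed by Lemma~\ref{lem:round} on this instance, or $\emptyset$ if it has no items\;
}
\Return a most profitable set among the sets $H\cup S_H$\;
\caption{Averaging with partial enumeration\label{alg:main}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is a deterministic $\phi$-approximation algorithm for~\eqref{P}.
\end{theorem}

\begin{proof}
There are $O(n^3)$ candidates $H\cup S_H$. Each is feasible and is computed in polynomial time. Let $S^*$ be an optimal set. If $|S^*|\le3$, the candidate for $H=S^*$ is optimal. Otherwise, let $H$ consist of three most profitable items of $S^*$. Then $S^*\setminus H$ is feasible for $P_H$, and every item of $P_H$ has profit at most $p(H)/3$. By Lemmas~\ref{lem:avg} and~\ref{lem:round},
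\[
p(S_H)\ge\phi\,p(S^*\setminus H)-\tfrac38\,p(H).
\]
This also holds if reducing $P_H$ leaves no item, as then $p(S^*\setminus H)=0$. Since $\phi<\frac58$, it follows that
\[
p(H\cup S_H)\ge\tfrac58\,p(H)+\phi\,p(S^*\setminus H)\ge\phi\,p(S^*),
\]
which is the asserted guarantee.
\qed\end{proof}

Counting operations gives slightly more.

\begin{corollary}\label{cor:time}
The ratio $\phi$ can be achieved for \eqref{P} in strongly polynomial time, with $O(n^9)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
For each of the $O(n^3)$ sets $H$, there are $O(n^4)$ averaging steps and fewer than $n$ rounding moves. Each of these takes $O(n^2)$ operations. The proofs of the two lemmas show that all numbers have polynomial encoding length.
\qed\end{proof}

\begin{remark}
The argument also covers the fractional point used in~\cite{KPRS}. A solution $y$ of their convex relaxation satisfies $w(y)\le c$, $d^\top y\le c$, and $p^\top y\ge\OPT$. As in \eqref{eq:golden}, the point $\phi y$ then satisfies both inequalities of Lemma~\ref{lem:avg}. The two inequalities of Lemma~\ref{lem:round} do not depend on rationality, so the estimate in Theorem~\ref{thm:main} applies to $\phi y$ unchanged.
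\end{remark}

\begin{thebibliography}{10}

\bibitem{AS}
Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. \textbf{8}, 307--328 (2004)

\bibitem{Dantzig}
Dantzig, G.B.: Discrete-variable extremum problems. Oper. Res. \textbf{5}, 266--288 (1957)

\bibitem{DN}
Doikov, N., Nesterov, Yu.: Optimization methods for fully composite problems. arXiv:2103.12632 (2021)

\bibitem{FW}
Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. \textbf{3}, 95--110 (1956)

\bibitem{KPRS}
Klimm, M., Pfetsch, M.E., Raber, R., Skutella, M.: Packing under convex quadratic constraints. Math. Program. \textbf{192}, 361--386 (2022). Our description and numbering follow arXiv:1912.00468

\bibitem{KTK}
Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. \textbf{20}(5), 223--228 (1980)

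\bibitem{NEKK}
Nguyen, T.T., Elbassioni, K., Karapetyan, A., Khonji, M.: Improved approximation guarantees for power scheduling problems with sum-of-squares constraints. arXiv:2312.15432

\bibitem{Sahni}
Sahni, S.: Approximate algorithms for the 0/1 knapsack problem. J. ACM \textbf{22}, 115--124 (1975)

\bibitem{Skutella}
Skutella, M.: Convex quadratic and semidefinite programming relaxations in scheduling. J. ACM \textbf{48}, 206--242 (2001)

\bibitem{VDJF}
Vladarean, M.-L., Doikov, N., Jaggi, M., Flammarion, N.: Linearization algorithms for fully composite optimization. arXiv:2302.12808 (2023)

\end{thebibliography}
\end{document}
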